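\documentclass[12pt,letterpaper]{llncs}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On the Depth of a Round in Population Protocols: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A {\em round} of a population protocol with $n$ agents consists of $n$
interactions between independent, uniformly random pairs of agents.
Czumaj and Lingas proved that the longest dependency chain in a round
has expected length $\Theta(\frac{\log n}{\log\log n})$. We give a
short, self-contained proof of their theorem, including its
high-probability bounds. For the lower bound, a pigeonhole argument
produces independent trials and replaces the appeal to a maximum-load
theorem. For the upper bound, a linear recurrence replaces the
enumeration of paths. The proof also shows that the expected length
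is $(1+o(1))\frac{\log n}{\log\log n}$.
\end{abstract}

\section{Introduction}

This note concerns population protocols under the uniform random
scheduler \cite{AA}. There are $n$ agents. At each step the scheduler
draws an ordered pair of distinct agents, the {\em initiator} and the
{\em responder}, uniformly and independently of the past. The two
agents then change their states according to a fixed transition
function. A block of $n$ consecutive interactions is a {\em round},
and the number of rounds is customarily called {\em parallel time}.

Czumaj and Lingas \cite{CL} examined how many parallel steps a round
really takes, a question they attribute to G\k{a}sieniec. They treat
the transition function as a black box, so an interaction has to wait
for every earlier interaction with which it shares an agent. Their
main result is that the longest chain of such dependencies has
expected length $\Theta(\frac{\log n}{\log\log n})$. They also show
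that, for fixed $c>0$ and large $n$, a chain of
$\lceil\frac{(3+c)\log n}{\log\log n}\rceil$ interactions appears with
probability at most $n^{-c}$.

Their lower bound comes from a single busy agent, whose existence they
deduce from Gonnet's formula for the expected maximum load of balls in
bins \cite{Go}. The difficulty behind that citation is that the loads
of different bins are dependent. The standard proofs estimate the
distribution of one load, and then deal with the dependence by a
second moment \cite{RS}, Poisson approximation \cite{MU}, or negative
association \cite{DR}. The upper bound in \cite{CL} enumerates labeled
paths, takes a union bound, and inverts the gamma function.

We also look for a busy agent, but we never compute the distribution
of a load. We split the agents into small groups and reveal only the
group of each initiator. Whatever is revealed, there are many disjoint
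bundles of interactions, each initiated within one group, and these
bundles are independent trials. For the upper bound, we give the
agents weights that grow geometrically along every chain, and we
follow the expected total weight. Neither proof needs a binomial
coefficient or a factorial, and neither relies on a cited result.

Throughout, logarithms are natural, $n$ is sufficiently large, and
\[
  \ell=\frac{\log n}{\log\log n},
  \qquad\text{so that}\qquad
  (\log n)^{\ell}=n
  \quad\text{and}\quad
  \ell^{\ell}=n^{1-o(1)} .
\]

\section{A Lower Bound on the Expected Depth of a Round}

The {\em dependency DAG} of a round \cite{CL} has one vertex for each
interaction. An edge leads from each interaction to every later one
that has an agent in common with it. A {\em chain} is a directed path
in this DAG. The {\em depth} $L$ of the round is the largest number of
interactions in a chain, so a longest directed path has $L-1$ edges.
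In particular, the interactions initiated by one agent form a chain.

\begin{theorem}\label{theo:lower}
With probability at least $1-\exp(-2^{\ell})=1-n^{-\omega(1)}$, a
round has depth $L\ge\lfloor\ell\rfloor$. Hence
$\E[L]\ge(1-o(1))\ell$. If the transition function is a black box and
each state update takes $\Omega(1)$ time, a round therefore needs
$\Omega(\frac{\log n}{\log\log n})$ parallel steps in expectation.
\end{theorem}

\begin{proof}
Let $k$ be an integer with $1\le k\le n/3$. Split the agents into
$\lceil\frac{n}{3k}\rceil\le\frac{2n}{3k}$ groups of at most $3k$
agents each. The $n$ initiators are independent and uniform. Condition
on the group of every initiator. This restricts each initiator
separately, so they remain independent, each uniform in its own group.

For each group, list the interactions initiated in it in time order.
Cut the list into {\em bundles} of exactly $k$ interactions,
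discarding fewer than $k$ at the end. At most $\frac{2n}{3}$
interactions are discarded in total, so there are at least
$\frac{n}{3k}$ bundles.

In a bundle from a group of $g$ agents, all $k$ initiators coincide
with probability $g^{1-k}\ge(3k)^{1-k}$, and in that case $L\ge k$.
The bundles are disjoint and are fixed by the conditioning, so these
events are independent. Thus, under every conditioning and hence also
unconditionally,
\begin{equation}\label{ineq:lower}
  \Pr[L<k]\;\le\;\bigl(1-(3k)^{1-k}\bigr)^{n/(3k)}
  \;\le\;\exp\Bigl(-\frac{n}{(3k)^{k}}\Bigr).
\end{equation}

Take $k=\lfloor\ell\rfloor$. For large $n$ we have
$3k\le\frac12\log n$, so
$(3k)^k\le(\frac12\log n)^{\ell}=n/2^{\ell}$. This gives the stated
probability, and $\E[L]\ge k\Pr[L\ge k]=(1-o(1))\ell$. The last claim
holds because the interactions of a chain must be executed one after
another.
\qed
\end{proof}

\section{An Upper Bound on the Expected Depth of a Round}

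A chain may pass from agent to agent, so bounding the activity of
single agents is not enough for an upper bound. In \cite{CL}, the
$t$-th interaction is viewed as an edge of $K_n$ with label $t$, and a
chain of $k$ interactions is called a {\em monotone interference path}
of length $k$. Such a path exists exactly when $L\ge k$. Theorem~2 of
\cite{CL} is therefore the case $a=3+c$ of the next
theorem.\footnote{Another fixed base of logarithms changes $\ell$ by a
factor $1+o(1)$, which the strict inequality $a>1+c$ absorbs.}

\begin{theorem}\label{theo:upper}
Fix $c>0$ and $a>1+c$. For all sufficiently large $n$, a round has
depth $L<a\ell$ with probability at least $1-n^{-c}$.
\end{theorem}

\begin{proof}
Give every agent $v$ the initial weight $w_v=1$. When $u$ and $v$
interact, replace both of their weights by $\ell\,(w_u+w_v)$. Let
$W_t$ be the total weight after $t$ interactions.

Weights never decrease, and consecutive interactions of a chain share
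an agent. By induction, the $j$-th interaction of a chain leaves both
of its agents with weight at least $\ell^{j}$. Hence
$\ell^{L}\le W_n$.

Interaction $t+1$ adds at most $2\ell\,(w_u+w_v)$ to the total. Given
the past, each of its agents $u,v$ is uniform, so $w_u+w_v$ has mean
$2W_t/n$. Thus $\E[W_{t+1}]\le(1+4\ell/n)\,\E[W_t]$. Since $W_0=n$,
\begin{equation}\label{ineq:upper}
  \E[\ell^{L}]\;\le\;n\Bigl(1+\frac{4\ell}{n}\Bigr)^{n}
  \;\le\;n\,e^{4\ell}\;=\;n^{1+o(1)} .
\end{equation}
By Markov's inequality,
$\Pr[L\ge a\ell]\le n^{1+o(1)}/\ell^{a\ell}=n^{1-a+o(1)}$, which is at
most $n^{-c}$ for large $n$.
\qed
\end{proof}

\begin{corollary}\label{cor:mean}
The longest directed path in the dependency DAG of a round has
expected length $(1+o(1))\frac{\log n}{\log\log n}$.
\end{corollary}

\begin{proof}
Jensen's inequality and (\ref{ineq:upper}) give
$\ell^{\E[L]}\le n^{1+o(1)}$, that is, $\E[L]\le(1+o(1))\ell$.
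Theorem~\ref{theo:lower} gives the matching lower bound.
\qed
\end{proof}

The consequence for implementation follows as in \cite{CL}. Put an
interaction on level $j$ if the longest chain ending in it has $j$
interactions. There are $L$ levels, and every edge of the DAG leads to
a higher level, so the interactions of one level can run
simultaneously. If the levels are given and each state update takes
$O(1)$ time, a round can thus be executed in
$O(\frac{\log n}{\log\log n})$ parallel steps in expectation.

\section{Final Remarks}

The two inequalities also determine the exponent of the upper tail.
Fix $a>1$ and put $k=\lceil a\ell\rceil$. Then $(3k)^k=n^{a+o(1)}$, so
(\ref{ineq:lower}) gives $\Pr[L\ge a\ell]\ge n^{1-a+o(1)}$, matching
the bound obtained from (\ref{ineq:upper}). Consequently,
Theorem~\ref{theo:upper} fails for every $a<1+c$.

The proof of Theorem~\ref{theo:lower} is really a lower bound on the
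maximum load of $n$ balls in $n$ bins. That this load is
$(1+o(1))\ell$ is classical \cite{Go,RS}, and the contribution here is
the argument. Schulte-Geers and Waggoner \cite{SW} give other
elementary bounds, which also cover non-uniform bins. The closest
argument we know is a remark of Angel, Ferber, Sudakov and Tassion
\cite[Section~1]{AFST} on increasing paths in a randomly ordered
$G_{n,d/n}$ with $d>1$. They expose the graph, cut a path of linear
length into pieces of $k$ edges, and then expose the ordering, so that
the pieces are independent trials. Their pieces come from the theorem
that such a long path exists with high probability. Our proof has the
same two-stage pattern, but the bundles exist for every outcome of the
first stage, by counting alone.

Bounding a depth through an exponential moment and Jensen's inequality
is a standard device, familiar from the height of random binary search
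trees \cite[Section~12.4]{CLRS}. The saving is smaller here than in
the lower bound, because the count in \cite{CL} is already elementary.
That count can be shortened by summing only over the times of the
interactions, as Brown and Fawzi \cite[Section~3.2]{BF} did to obtain
depth $O(\log n)$ for $n$ random two-qubit gates. In our setting this
gives $\Pr[L\ge k]\le\binom{n}{k}(4/n)^{k-1}$, after which one
estimates the binomial coefficient and passes from the tail to the
mean. With weights, the tail and the mean are both read off from
(\ref{ineq:upper}).

\end{document}
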